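# Convex integrands on general measure spaces and the size of the continuum

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In [10], S. Koshi, H. C. Lai and N. Komuro have developed a duality theory for convex operators $F$ from $\mathbb R$ into the set $P(\Omega)$ of measurable functions with values in $\mathbb R\cup\{+\infty\}$, where $\Omega$ is a finite measure space. Their theorems are stated through a *representation* of $F$: a choice of versions $f(x,\cdot)$ of the values $F(x)$ for which almost every $f(\cdot,t)$ is convex. Their Lemma 9 gives a representation when $F$ is *proper*, that is, finite a.e. at some point. Their Lemma 5 is the finite-valued case. Komuro [8], [9] has studied representations in several variables, for operators that are finite a.e. on a fixed convex domain.

We ask how far the restrictions to one variable and to a finite measure can be removed. Either can be removed alone (Theorem 1). Whether both can be removed depends on the cardinal $\mathfrak c=2^{\aleph_0}$, as follows (Theorems 1–3).

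| Class of measure spaces | All proper convex operators on $\mathbb R^d$ have representations |
|---|---|
| $\sigma$-finite | for every $d$ |
| localizable | for every $d$ if $\mathfrak c\le\aleph_2$; for $d\ge6$, only if $\mathfrak c\le\aleph_2$ |
| arbitrary | for $d=1$; for $d\ge2$, if and only if $\mathfrak c=\aleph_1$ |

The middle line is the main result. Among semifinite spaces, the localizable ones are exactly those whose measurable functions form a Dedekind complete lattice, the property used to define conjugate operators. Thus, in the natural setting of the duality theory, the extension of [10, Lemma 9] to all finite dimensions is equivalent to $2^{\aleph_0}\le\aleph_2$. We also prove, with no hypothesis on $\mathfrak c$, that [10, Lemma 5] extends to a vector space $X$ and all measure spaces exactly when $X$ has algebraic dimension at most $\aleph_2$ (Theorem 4).

The closest results known to us concern liftings. Balcerzak and Głąb [1] showed that a lower density for Borel sets modulo countable sets exists exactly when $\mathfrak c=\aleph_1$. Carlson, Frankiewicz and Zbierski [2] obtained Borel liftings in a particular model with $\mathfrak c=\aleph_2$. Our Lemma 4 is the known lifting method of [12], [2], [5]. Lemma 5 makes it applicable to convexity whenever $\mathfrak c\le\aleph_2$. The measure spaces in our counterexamples are modelled on [3, 216D, 216E], and the counting of cardinals follows Sierpiński and Kuratowski (see [11]).

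## 2. Preliminary lemmas

Let $(\Omega,\Sigma,\mu)$ be a measure space, not necessarily finite or complete. Write $\mathfrak B$ for the Boolean algebra of measurable sets modulo null sets, and $[E]$ for the class of $E$. The space is *localizable* if $\mathfrak B$ is complete and $\mu$ is semifinite (every set of positive measure contains one of finite positive measure). As in [10], functions equal a.e. are identified in $P(\Omega)$, and $S(\Omega)$ consists of those that are finite a.e.

A map $F$ from a real vector space $X$ into $P(\Omega)$ is a *convex operator* if
$$F(\lambda x+(1-\lambda)z)\le\lambda F(x)+(1-\lambda)F(z)\quad\text{a.e.}$$
for all $x,z\in X$ and $0<\lambda<1$. When $F$ is proper, we assume after a translation that $F(0)\in S(\Omega)$.

A *representation* of $F$ is a function $f:X\times\Omega\to\mathbb R\cup\{+\infty\}$ such that $f(\cdot,t)$ is convex for a.e. $t$ and, for each $x$, the function $f(x,\cdot)$ is measurable and equals $F(x)$ a.e. We write $F(x,t)$ for arbitrarily chosen measurable versions of the $F(x)$.

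Let $D$ be a subfield of $\mathbb R$. A function on a vector space over $D$ is *$D$-convex* if it satisfies the convexity inequality for $\lambda\in D$. A monotone transfinite sequence of sets is *continuous* if each term with limit index is the union, or the intersection, of the preceding terms.

LEMMA 1. *Let $g:D^d\to\mathbb R\cup\{+\infty\}$ be $D$-convex with $g(0)<+\infty$. Then $g$ has a convex extension $\hat g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. If $D$ is countable and the values of $g$ depend measurably on a parameter, so do the values of $\hat g$.*

PROOF. Put $\hat g(x)=\inf\sum\lambda_i g(x_i)$, the infimum being taken over all convex combinations $x=\sum\lambda_ix_i$ with $x_i\in D^d$ and real $\lambda_i>0$. This is a convex function into $[-\infty,+\infty]$.

Suppose that the $g(x_i)$ are finite and that $\sum\nu_ix_i=0$, $\sum\nu_i=0$ for some $(\nu_i)\ne0$. Changing signs if necessary, we have $\sum\nu_ig(x_i)\le0$. Adding a positive multiple of $(\nu_i)$ to $(\lambda_i)$ then removes a point without increasing the sum. Hence affinely independent $x_i$ suffice.

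For such points the $\lambda_i$ are determined by $x$. So the infimum is countable when $D$ is, which proves measurability. If $x\in D^d$, these $\lambda_i$ belong to $D$, and $D$-convexity gives $\hat g(x)=g(x)$.

Finally, take a maximal affinely independent subset of $\{g<+\infty\}$. Its barycentre belongs to $D^d$ and to the relative interior of $\{\hat g<+\infty\}$, and $\hat g$ is finite there. Therefore $\hat g$ never equals $-\infty$ [13, Theorem 7.2]. ∎

If $g$ is finite-valued, then $\hat g$ is finite and continuous, and it is the only convex extension.

LEMMA 2. *Let $\mathfrak B$ be complete and let $F:\mathbb R^d\to P(\Omega)$ be a proper convex operator. There is a measurable partition $\Omega=\bigcup_n\Omega_n$ such that, for every $x$, we have $F(x)\ge-n(1+|x|)$ a.e. on $\Omega_n$.*

PROOF. Put $b_n=\bigwedge_x[F(x)\ge-n(1+|x|)]$. We must show that $\bigvee_nb_n=1$. Otherwise there is a non-null set $E$ with $[E]\wedge b_n=0$ for all $n$.

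Choose as many affinely independent points $x_0,\dots,x_k$ as possible such that
$$E'=E\cap\bigcap_i\{F(x_i)<+\infty\}$$
is not null. Let $L$ be their affine hull and $m$ their barycentre. For each $x\notin L$, maximality gives $F(x)=+\infty$ a.e. on $E'$. Passing to a non-null subset, we may suppose that $F(x_i)\le M$ and $F(m)\ge-M$ on $E'$ for some constant $M>0$.

The simplex spanned by the $x_i$ contains all points of $L$ within some distance $\rho>0$ of $m$. For $x\in L\setminus\{m\}$, put $\kappa=|x-m|/\rho$ and $x'=m-(x-m)/\kappa$. Then $x'$ lies in the simplex and $(1+\kappa)m=x+\kappa x'$. Consequently
$$F(x)\ge(1+\kappa)F(m)-\kappa F(x')\ge-(1+2\kappa)M\quad\text{a.e. on }E'.$$
Thus $[E']\le b_n$ for large $n$, a contradiction. ∎

Representations over the sets $\Omega_n$ can be joined together. So, in constructing a representation when $\mathfrak B$ is complete, we may assume that $\mu(\Omega)>0$ and that, for a fixed $n$,
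$$F(x)\ge-n(1+|x|)\quad\text{a.e., for each }x.\tag{1}$$
The elements $\varepsilon(x,r)=[F(x)<r]$ of $\mathfrak B$ then satisfy
$$\begin{aligned}
\varepsilon(p)\wedge\varepsilon(q)&\le\varepsilon(\lambda p+(1-\lambda)q)&&(p,q\in\mathbb R^{d+1},\ 0<\lambda<1),\\
\varepsilon(x,r)&\le\varepsilon(x,r')&&(r\le r'),\\
\varepsilon(x,r)&=0&&(r<-n(1+|x|)).
\end{aligned}\tag{2}$$

LEMMA 3. *Assume (1). Suppose there are sets $E(p)\in\Sigma$ with $[E(p)]=\varepsilon(p)$ which satisfy the relations (2) in $\Sigma$, without exceptional sets. Then $F$ has a representation.*

PROOF. Put $f(x,t)=\inf\{r:t\in E(x,r)\}$. The first relation makes $f(\cdot,t)$ convex, and the third excludes the value $-\infty$. By the second, rational $r$ suffice in the infimum. Hence $f(x,\cdot)$ is measurable and equals $F(x)$ a.e. ∎

A subalgebra $\mathfrak C$ of a Boolean algebra $\mathfrak A$ will be called *$\sigma$-embedded* if, for every $a\in\mathfrak A$, the set $\{c\in\mathfrak C:c\le a\}$ has a countable cofinal subset. By taking complements, this is equivalent to each set $\{c\in\mathfrak C:c\ge a\}$ having a countable coinitial subset. The notion comes from the theory of the weak Freese–Nation property [4]. We include a proof of the following known lemma (cf. [2], [5]).

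LEMMA 4. *Let $\mathfrak A$ be the union of a continuous increasing sequence $(\mathfrak A_\xi)_{\xi<\omega_2}$ of $\sigma$-embedded subalgebras of cardinality at most $\aleph_1$, and let $\mu(\Omega)>0$. For every homomorphism $h:\mathfrak A\to\mathfrak B$ there is a homomorphism $H:\mathfrak A\to\Sigma$ with $[H(a)]=h(a)$ for all $a$.*

PROOF. The algebra generated by $\mathfrak A_\xi$ and a countable subalgebra $\mathfrak S$ is again $\sigma$-embedded. Indeed, its elements are finite joins of elements $c\wedge s$ with $c\in\mathfrak A_\xi$ and $s\in\mathfrak S$, and $c\wedge s\le a$ is equivalent to $c\le a\vee\neg s$.

Well-order $\mathfrak A$ by listing $\mathfrak A_0$ and then the successive sets $\mathfrak A_{\xi+1}\setminus\mathfrak A_\xi$, each in order type at most $\omega_1$. The predecessors of any element $a$ then generate a $\sigma$-embedded subalgebra $\mathfrak C$.

We define $H$ by recursion. Suppose it is defined on $\mathfrak C$ and $a\notin\mathfrak C$. Take sequences $(c_m)$ and $(c_m')$ cofinal among the elements of $\mathfrak C$ below $a$ and below $\neg a$, respectively. Choose $E\in\Sigma$ with $[E]=h(a)$ and put
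$$H(a)=\Big(E\cup\bigcup_mH(c_m)\Big)\setminus\bigcup_mH(c'_m).$$
Then $[H(a)]=h(a)$. Each $H(c_m)$ is disjoint from each $H(c_l')$. Hence, for $c\in\mathfrak C$, we have $H(c)\subset H(a)$ if $c\le a$, and $H(c)\cap H(a)=\emptyset$ if $c\le\neg a$. It follows that
$$(c\wedge a)\vee(c'\wedge\neg a)\longmapsto (H(c)\cap H(a))\cup(H(c')\setminus H(a))$$
is a well-defined homomorphism extending $H$, and it still lifts $h$. At limit stages we take unions. ∎

We shall apply Lemma 4 to an algebra that records all first-order statements about the epigraph of $F$. Take the language of ordered rings with a constant for each real number, and let $\Delta$ be the set of its sentences that are true in $\mathbb R$. Add a predicate $R$ in $d+1$ variables. Let $\theta$ be the sentence

> $R$ is convex; $R(x,r)$ and $r\le r'$ imply $R(x,r')$; and $R(x,r)$ implies $r\ge-n(1+|x|)$.

It involves no irrational constants. Let $\mathfrak A$ be the Boolean algebra of sentences of the enlarged language, modulo equivalence provable from $\Delta\cup\{\theta\}$. For a subfield $D$, let $\mathfrak A(D)$ be the subalgebra given by the sentences whose constants lie in $D$.

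LEMMA 5. *For every subfield $D$ of $\mathbb R$, countable or not, $\mathfrak A(D)$ is $\sigma$-embedded in $\mathfrak A$.*

PROOF. Write a given sentence as $\psi(b)$, where the formula $\psi(v)$ has constants in $D$ and $b=(b_1,\dots,b_m)$ consists of distinct reals outside $D$. Let $V\subset\mathbb R^m$ be the common zero set of the polynomials over $D$ that vanish at $b$. By Hilbert's basis theorem, finitely many of them define $V$. For each open rational box $U$ containing $b$, let $\psi_U$ be the sentence
$$\exists v\,\big(v\in U\cap V\ \wedge\ \psi(v)\big).$$
These are countably many elements of $\mathfrak A(D)$ above $\psi(b)$. We show that they are coinitial.

Let $\varphi$ have constants in $D$ and suppose that $\psi(b)\le\varphi$. A proof of this implication uses finitely many members of $\Delta$. Write their conjunction as $\chi(b,b')$, where $b'$ lists the remaining constants outside $D$. The constants $b,b'$ occur in none of $\theta$, $\varphi$, $\psi(v)$, $\chi(v,w)$, so they can be replaced by variables. Thus $\theta$ alone proves
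$$\exists v\,\big(\exists w\,\chi(v,w)\ \wedge\ \psi(v)\big)\ \to\ \varphi.\tag{3}$$

The set $W=\{v\in\mathbb R^m:\exists w\,\chi(v,w)\}$ contains $b$. By Tarski's elimination of quantifiers [15], membership in $W$ is determined by the signs of finitely many polynomials over $D$. Those that vanish at $b$ vanish on $V$. The others have constant sign on a sufficiently small box $U$. Hence $U\cap V\subset W$. This inclusion is a sentence of $\Delta$, so (3) gives $\psi_U\le\varphi$. ∎

Algebraic sets and rational boxes are used in a similar way in colouring problems for Euclidean spaces; see [14].

We next construct a localizable space $\Omega_*$ for the counterexamples. In connection with this space, the indices range over
$$i<\omega_3,\qquad j<\omega_1,\qquad k<\omega_2.$$
For each $\delta<\omega_2$, fix an injection $\beta_\delta:\delta\to\omega_1$. Let $T_\delta$ be a copy of $\{0,1\}^{\omega_3\times\omega_1}$, with the product $\sigma$-algebra and the fair coin-tossing measure. Let $(T,\mathcal T,\nu)$ be the direct sum of these spaces: a set is measurable when all its traces on the $T_\delta$ are, and its measure is the sum of their measures. This space is semifinite, and its Boolean algebra is a product of complete algebras. So it is localizable. Put
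$$A_{ij}=\{s\in T:s(i,j)=1\},\qquad B_{jk}=\bigcup\{T_\delta:k<\delta,\ \beta_\delta(k)=j\},$$
$$C_{ik}=\bigcup_j\,(A_{ij}\cap B_{jk}).$$
For fixed $k$ the sets $B_{jk}$ are pairwise disjoint. At most one term of the last union meets a given $T_\delta$, so $C_{ik}\in\mathcal T$.

Let $\Omega_*=\{0,1\}^{\mathcal T}$ with the product $\sigma$-algebra. Define the measurable map $\iota:T\to\Omega_*$ by $\iota(s)(Q)=1_Q(s)$, and put $\mu(E)=\nu(\iota^{-1}E)$. For $Q\in\mathcal T$, the set $Q^*=\{t:t(Q)=1\}$ satisfies $\iota^{-1}Q^*=Q$. Hence $\iota^{-1}$ induces a measure-preserving isomorphism of the two Boolean algebras, with inverse $[Q]\mapsto[Q^*]$. In particular, $\Omega_*$ is localizable.

LEMMA 6. *Let $F:X\to P(\Omega_*)$ be a convex operator. Suppose that $X$ contains points $x_{ij},z_{jk},y_{ik}$ such that, for all $i,j,k$, we have $y_{ik}=\frac12(x_{ij}+z_{jk})$ and*
$$F(x_{ij})\le1\ \text{ a.e. on }A_{ij}^*,\qquad F(z_{jk})\le1\ \text{ a.e. on }B_{jk}^*,\qquad F(y_{ik})>1\ \text{ a.e. off }C_{ik}^*.$$
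*Then $F$ has no representation, even over the completion of $\Omega_*$.*

PROOF. Suppose that $f$ is a representation. Choose measurable null sets $L_{ij},M_{jk},N_{ik}$ outside which the three respective conditions hold pointwise for $f$. Let each $N_{ik}$ also contain all $t$ for which $f(\cdot,t)$ is not convex.

A set in a product $\sigma$-algebra is determined by countably many coordinates. So these null sets are determined by countable subfamilies $\mathcal A_{ij},\mathcal B_{jk},\mathcal C_{ik}$ of $\mathcal T$, which we take to contain $A_{ij},B_{jk},C_{ik}$ respectively. Likewise, for $Q\in\mathcal T$ and $\delta<\omega_2$, fix a countable subset of $\omega_3\times\omega_1$ that determines $Q\cap T_\delta$. Call it the $\delta$-support of $Q$.

We first find $i$, $\delta$ and $k<\delta$ such that, with $j=\beta_\delta(k)$,
$$(i,j)\text{ lies in the $\delta$-support of no member of }\ \mathcal C_{ik}\cap(\mathcal A_{ij}\cup\mathcal B_{jk}).\tag{4}$$
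Since $\mathcal C_{ik}$ is countable, there is $\xi(i,k)<\omega_1$ with
$$\mathcal C_{ik}\cap\bigcup_{j<\omega_1}\mathcal A_{ij}\ \subset\bigcup_{j<\xi(i,k)}\mathcal A_{ij}.$$
For each $i$, the function $\xi(i,\cdot)$ takes some value $\xi_i$ at $\aleph_2$ points. So there is $\delta_i<\omega_2$ for which
$$K_i=\{k<\delta_i:\xi(i,k)=\xi_i\}$$
is uncountable. Fix $\delta$ such that $\delta_i=\delta$ for $\aleph_3$ indices $i$.

The $\delta$-supports of all members of all the families $\mathcal B_{jk}$ have together at most $\aleph_2$ elements. We can therefore fix an $i$ with $\delta_i=\delta$ which is not the first entry of any of these elements.

The $\delta$-supports of the members of $\bigcup_{j<\xi_i}\mathcal A_{ij}$ have a countable union. Since $\beta_\delta$ is injective, there is $k\in K_i$ for which $(i,\beta_\delta(k))$ lies outside that union. These choices give (4).

Changing the coordinate $(i,j)$ preserves the measure on $T_\delta$. Hence there are $s,s'\in T_\delta$, differing only in that $s(i,j)=1$ and $s'(i,j)=0$, such that neither $\iota(s)$ nor $\iota(s')$ belongs to $L_{ij}\cup M_{jk}\cup N_{ik}$. Note that $s\in A_{ij}\cap B_{jk}$ and $s'\notin C_{ik}$.

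Let $t\in\Omega_*$ agree with $\iota(s')$ on $\mathcal C_{ik}$ and with $\iota(s)$ on all other coordinates. By (4), $t$ agrees with $\iota(s)$ on the whole of $\mathcal A_{ij}\cup\mathcal B_{jk}$. Therefore
$$t\in A_{ij}^*\setminus L_{ij},\qquad t\in B_{jk}^*\setminus M_{jk},\qquad t\notin C_{ik}^*\cup N_{ik}.$$
So the convex function $f(\cdot,t)$ is at most $1$ at $x_{ij}$ and $z_{jk}$, and exceeds $1$ at their midpoint. This is impossible. ∎

LEMMA 7. *Let $g_1,g_2$ be finite convex functions on subspaces $Y_1,Y_2$ of $X$, and suppose they agree on $Y_1\cap Y_2$. They have a common finite convex extension $g$ to $Y_1+Y_2$. If $Y_1\cap Y_2$ has countable dimension and the values of $g_1,g_2$ depend measurably on a parameter, so do those of $g$.*

PROOF. Put
$$g(x)=\inf\{\lambda g_1(y_1)+(1-\lambda)g_2(y_2):\ 0<\lambda<1,\ y_1\in Y_1,\ y_2\in Y_2,\ x=\lambda y_1+(1-\lambda)y_2\}.$$
Then $g<+\infty$. Collecting the terms in $Y_1$ and in $Y_2$ in a convex combination of two decompositions shows that $g$ is convex.

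If $x\in Y_1$, then necessarily $y_2\in Y_1\cap Y_2$, and so $g(x)\ge g_1(x)$. Taking $y_2=0$ and letting $\lambda\to1$ gives equality. Similarly $g$ extends $g_2$. Since $g(0)$ is finite, $g$ never equals $-\infty$.

Fix a decomposition $x=x_1+x_2$ with $x_1\in Y_1$ and $x_2\in Y_2$. The admissible pairs are
$$y_1=\frac{x_1+v}{\lambda},\qquad y_2=\frac{x_2-v}{1-\lambda}\qquad(v\in Y_1\cap Y_2).$$
Finite convex functions are continuous on finite-dimensional subspaces. So it suffices to use rational $\lambda$ and vectors $v$ with rational coordinates in a fixed basis of $Y_1\cap Y_2$. This proves the last assertion. ∎

## 3. Representation theorems

The first theorem needs only known methods.

THEOREM 1. *If $\mu$ is $\sigma$-finite, or if $d=1$, then every proper convex operator $F:\mathbb R^d\to P(\Omega)$ has a representation.*

PROOF. Let $\mu$ be $\sigma$-finite. Then $\mathfrak B$ is complete, so we may assume (1). By the theorem of Graf and von Weizsäcker [6] (see also [3, 341H]), there is a map $\Lambda:\mathfrak B\to\Sigma$ with
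$$[\Lambda(b)]=b,\qquad\Lambda(0)=\emptyset,\qquad\Lambda(b\wedge b')=\Lambda(b)\cap\Lambda(b').$$
Lemma 3 applies to the sets $\Lambda(\varepsilon(p))$.

Now let $d=1$ and let $\mu$ be arbitrary. Outside a measurable null set, on which we put $f=0$, the function $F(\cdot,t)$ is $\mathbb Q$-convex on $\mathbb Q$ and finite at $0$. Let $g(\cdot,t)$ be its extension by Lemma 1. The endpoints $l(t)\le0\le r(t)$ of its effective domain are measurable in $t$. Put $f(x,t)=g(x,t)$, unless $x$ is an irrational endpoint. In that case put
$$f(x,t)=\max\Big\{F(x,t),\ \lim_{m\to\infty}g\big((1-\tfrac1m)x,t\big)\Big\}.$$
Then $f$ is convex in $x$ and measurable in $t$.

Fix $x$. For a.e. $t$, Lemma 1 extends the restriction of $F(\cdot,t)$ to the countable field $\mathbb Q(x)$ to a convex function $\varphi$. We have $\varphi=g(\cdot,t)$ on $\mathbb Q$, and hence on $(l(t),r(t))$ by continuity. Since $\varphi(0)<+\infty$, both functions equal $+\infty$ outside $[l(t),r(t)]$. At an irrational endpoint, $\varphi$ is at least its limit from inside. In all cases $f(x,t)=\varphi(x)=F(x,t)$. ∎

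THEOREM 2. *Let $d\ge2$. Every proper convex operator $\mathbb R^d\to P(\Omega)$, over every measure space, has a representation if and only if $\mathfrak c=\aleph_1$. The equivalence also holds when only semifinite spaces are admitted.*

PROOF. Suppose that $\mathfrak c=\aleph_1$. Write $\mathbb R$ as the union of a continuous increasing sequence $(D_\xi)_{\xi<\omega_1}$ of countable subfields. Let $G_\xi$ be the set of $t$ for which $F(\cdot,t)$ is finite at $0$ and $D_\xi$-convex on $D_\xi^d$. These sets are measurable, have null complements, and form a continuous decreasing sequence.

Put $f=0$ off $G_0$. For $t\in G_\xi\setminus G_{\xi+1}$, let $f(\cdot,t)$ be the extension of $F(\cdot,t)|_{D_\xi^d}$ given by Lemma 1. For $t$ in every $G_\xi$, put $f(\cdot,t)=F(\cdot,t)$. Each $f(\cdot,t)$ is convex.

If $x\in D_\eta^d$, then $f(x,\cdot)=F(x,\cdot)$ on $G_\eta$. The complement of $G_\eta$ is the countable union of $\Omega\setminus G_0$ and the sets $G_\xi\setminus G_{\xi+1}$ with $\xi<\eta$, and $f(x,\cdot)$ is measurable on each of these. So $f$ is a representation.

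Suppose next that $\mathfrak c>\aleph_1$. It suffices to treat $d=2$, since composition with a coordinate projection carries a counterexample to any higher dimension. Let $\Omega=[1,2]^2$. Call a set measurable if its trace on every full horizontal or vertical segment is countable or co-countable. Its measure is the number of co-countable traces. This measure is semifinite.

For $x=(x_1,x_2)$ and $t=(a,b)\in\Omega$, put
$$F(x,t)=\begin{cases}0&\text{if }x_2<1,\text{ or }x=(-a,1),\text{ or }x=(b,1),\\+\infty&\text{otherwise.}\end{cases}$$
Each $F(x,\cdot)$ is measurable. For given endpoints, the convexity inequality can fail at $t=(a,b)$ only if the endpoints are $(-a,1)$ and $(b,1)$. It therefore fails for at most one $t$, and $F$ is a proper convex operator.

Let $f$ be a representation, and choose $J\subset[1,2]$ of cardinality $\aleph_1$. For each $b\in J$ and all but countably many $a$, the function $f(\cdot,(a,b))$ is convex, vanishes at $(b,1)$ and equals $+\infty$ at $(0,1)$. Since $\mathfrak c>\aleph_1$, a single $a$ has this property for all $b\in J$. For this $a$ and all but countably many $b$, the function also vanishes at $(-a,1)$. This contradicts convexity. ∎

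We now come to the main theorem.

THEOREM 3. (i) *If $\mathfrak c\le\aleph_2$ and $\mathfrak B$ is complete, then for every $d$, every proper convex operator $\mathbb R^d\to P(\Omega)$ has a representation.*

(ii) *If $\mathfrak c\ge\aleph_3$ and $d\ge6$, there is a proper convex operator $\mathbb R^d\to P(\Omega_*)$, taking only the values $0$ and $+\infty$, which has no representation.*

*Hence, for each $d\ge6$, all proper convex operators on $\mathbb R^d$ over all localizable spaces have representations if and only if $\mathfrak c\le\aleph_2$.*

PROOF. (i) We may assume (1) and $\mu(\Omega)>0$. Assign a value in $\mathfrak B$ to each sentence of the language of Lemma 5, as follows. Atomic sentences of ordered rings receive $1$ or $0$ according to their truth in $\mathbb R$, and $R(p)$ receives $\varepsilon(p)$. Connectives are interpreted by the Boolean operations. The quantifiers $\exists$ and $\forall$ are interpreted by suprema and infima over all real numbers, which exist because $\mathfrak B$ is complete.

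Every sentence of $\Delta$ has value $1$, and so does $\theta$, by (2). By the soundness theorem for Boolean-valued models [7, Chapter 14], every sentence provable from sentences of value $1$ has value $1$. We thus obtain a homomorphism $h:\mathfrak A\to\mathfrak B$ with $h(R(p))=\varepsilon(p)$.

Write $\mathbb R=\{r_\eta:\eta<\omega_2\}$, with repetitions if necessary, and let $D_\xi$ be the field generated by $\{r_\eta:\eta<\xi\}$. The algebras $\mathfrak A(D_\xi)$ have cardinality at most $\aleph_1$ and form a continuous increasing sequence with union $\mathfrak A$. By Lemmas 5 and 4, $h$ lifts to a homomorphism $H:\mathfrak A\to\Sigma$.

The elements $R(p)$ satisfy the relations (2) in $\mathfrak A$, since each instance is provable from $\Delta\cup\{\theta\}$. Hence the sets $E(p)=H(R(p))$ satisfy them in $\Sigma$. Lemma 3 gives a representation.

(ii) Again it suffices to treat $d=6$. Since $\mathfrak c\ge\aleph_3$, there are distinct unit vectors $u_i$ $(i<\omega_3)$ in $\mathbb R^2$. In $\mathbb R^6=(\mathbb R^2)^3$ put
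$$x_{ij}=(u_i,0,u_j),\qquad z_{jk}=(0,u_k,-u_j),\qquad y_{ik}=\tfrac12(u_i,u_k,0).$$
Then $y_{ik}=\frac12(x_{ij}+z_{jk})$. Let $\Gamma$ consist of $0$ and all the $x_{ij}$ and $z_{jk}$, and define
$$w(0)=1,\qquad w(x_{ij})=[A_{ij}^*],\qquad w(z_{jk})=[B_{jk}^*].$$
For finite $\Phi\subset\Gamma$ let $w(\Phi)=\bigwedge_{q\in\Phi}w(q)$. For $p\in\mathbb R^6$ let
$$\gamma(p)=\bigvee\{w(\Phi):\Phi\subset\Gamma\text{ finite},\ p\in\operatorname{conv}\Phi\}.$$
Let $F(p)$ be $0$ on a set of class $\gamma(p)$ and $+\infty$ elsewhere. By the distributive law, $\gamma(p)\wedge\gamma(p')$ is the supremum of the elements $w(\Phi\cup\Phi')$ with $p\in\operatorname{conv}\Phi$ and $p'\in\operatorname{conv}\Phi'$. So it is at most $\gamma(p'')$ for every $p''\in[p,p']$. Thus $F$ is a convex operator, and $F(0)=0$.

Clearly $\gamma(x_{ij})\ge[A^*_{ij}]$ and $\gamma(z_{jk})\ge[B^*_{jk}]$. In view of Lemma 6, it remains to show that $\gamma(y_{ik})\le[C_{ik}^*]$.

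Let $y_{ik}\in\operatorname{conv}\Phi$ with $w(\Phi)\ne0$. Removing points from $\Phi$ can only increase $w(\Phi)$, so we may assume that all coefficients of the convex combination are positive. The inner product with $(u_i,u_k,0)$ equals $1$ at $y_{ik}$ and is at most $1$ on $\Gamma$. Equality holds on $\Gamma$ only at the points $x_{ij}$ and $z_{jk}$ with the given $i$ and $k$. So $\Phi$ consists of such points. The first two components show that each of the two kinds has total coefficient $\frac12$.

Since the sets $B_{jk}$ $(j<\omega_1)$ are disjoint and $w(\Phi)\ne0$, exactly one point $z_{jk}$ belongs to $\Phi$. The third component now expresses $u_j$ as a convex combination of the vectors $u_{j'}$ with $x_{ij'}\in\Phi$. As $u_j$ is an extreme point of the unit disc, $x_{ij}\in\Phi$. Therefore
$$w(\Phi)\le[A_{ij}^*]\wedge[B_{jk}^*]\le[C_{ik}^*],$$
as required. ∎

*Remark concerning Theorem 3.* Over the direct sum $T$, every proper convex operator on $\mathbb R^d$ has a representation, by Theorem 1 applied to each $T_\delta$. Yet $T$ and $\Omega_*$ have isomorphic measure algebras. So, when $\mathfrak c\ge\aleph_3$, the existence of representations on $\mathbb R^6$ is not determined by the vector lattice $S(\Omega)$. We do not determine whether (ii) holds for any $d$ with $2\le d\le5$.

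Finally we consider finite-valued operators. Here $\dim X$ denotes the algebraic dimension.

THEOREM 4. *If $\dim X\le\aleph_2$, then every convex operator $F:X\to S(\Omega)$, over any measure space, has a finite-valued representation. If $\dim X\ge\aleph_3$, there is a convex operator $X\to L_\infty(\Omega_*)$ with no representation.*

PROOF. Let $\dim X\le\aleph_2$, and well-order a basis in type at most $\omega_2$. Starting from $\{0\}$, we construct by recursion representations on the spans of the initial segments, finite and convex for every $t$. At limit stages we take unions. So let $f$ be such a representation on the span $Y$ of the predecessors of a basis vector $e$. We must extend it to $Y+\mathbb Re$.

Since $\dim Y\le\aleph_1$, the space $Y$ is the union of a continuous increasing sequence $(Y_\eta)_{\eta<\omega_1}$ of subspaces, each spanned by countably many basis vectors. Choose finite versions $F(x,t)$, with $F(x,t)=f(x,t)$ for $x\in Y$. Let $G_\eta$ be the set of $t$ for which $F(\cdot,t)$ is $\mathbb Q$-convex on the points of $Y_\eta+\mathbb Re$ with rational coordinates. The $G_\eta$ are measurable, have null complements, and form a continuous decreasing sequence.

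For $t\in G_\eta$, Lemma 1, applied in the finite-dimensional coordinate subspaces, extends this $\mathbb Q$-convex function to a unique finite convex function $g_\eta(\cdot,t)$ on $Y_\eta+\mathbb Re$. Its values are measurable in $t$. By uniqueness, it agrees with $f(\cdot,t)$ on $Y_\eta$ and extends $g_\zeta(\cdot,t)$ for $\zeta<\eta$.

Moreover $g_\eta(x,\cdot)=F(x)$ a.e. for each $x\in Y_\eta+\mathbb Re$. To see this, take a finite-dimensional coordinate subspace of $Y_\eta+\mathbb Re$ containing $x$, and let $D$ be the field generated by the coordinates of $x$. For a.e. $t$, the function $F(\cdot,t)$ is $D$-convex on the points of that subspace with coordinates in $D$. Its extension by Lemma 1 is continuous, and so coincides there with $g_\eta(\cdot,t)$.

Define the extension $f'$ as follows.

- For $t\notin G_0$, put $f'(y+re,t)=f(y,t)$.
- For $t\in G_\eta\setminus G_{\eta+1}$, take the common extension of $f(\cdot,t)$ and $g_\eta(\cdot,t)$ given by Lemma 7.
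- For $t$ in every $G_\eta$, take the union of the functions $g_\eta(\cdot,t)$.

Each $f'(\cdot,t)$ is finite and convex and extends $f(\cdot,t)$. If $x\in Y_\eta+\mathbb Re$, then $f'(x,\cdot)=g_\eta(x,\cdot)$ on $G_\eta$. The rest of $\Omega$ consists of countably many of the pieces above, and $f'(x,\cdot)$ is measurable on each of them. So $f'$ is the required representation.

Now let $\dim X\ge\aleph_3$. Choose a basis $I$ containing distinct vectors $a_i,b_j,c_k$. For $s\in T$ define a symmetric distance $\rho_s$ on $I$ by
$$\rho_s(a_i,b_j)=1\ \text{ if }s\in A_{ij},\qquad\rho_s(b_j,c_k)=1\ \text{ if }s\in B_{jk},\qquad\rho_s(a_i,c_k)=3\ \text{ if }s\notin C_{ik},$$
all other distances between distinct points being $2$. The triangle inequality could fail only for a triangle with sides $1,1,3$, and this is excluded by $A_{ij}\cap B_{jk}\subset C_{ik}$. So $\rho_s$ is a metric. For $x=\sum_{e\in I}x_e\,e$ put
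$$p(x,s)=\sup\Big\{\sum_e x_e\varphi(e):\ \varphi:I\to[0,3]\text{ is 1-Lipschitz for }\rho_s\Big\}.$$
This function is finite and convex in $x$, and $p(e-e',s)=\rho_s(e,e')$ for $e,e'\in I$.

Every 1-Lipschitz function from a subset of $I$ into $[0,3]$ extends to one on $I$. So $p(x,s)$ depends on $s$ only through the finitely many distances within the support of $x$, and $p(x,\cdot)$ is a measurable simple function on $T$. Write it as $\sum_m r_m1_{Q_m}$ and put $F(x)=\sum_m r_m1_{Q_m^*}$. Then $F(x)\circ\iota=p(x,\cdot)$, so $F$ is a convex operator into $L_\infty(\Omega_*)$.

We have $F(a_i-b_j)=1$ a.e. on $A_{ij}^*$ and $F(b_j-c_k)=1$ a.e. on $B_{jk}^*$, while $F(\frac12(a_i-c_k))=\frac32$ a.e. off $C_{ik}^*$. By Lemma 6, $F$ has no representation. ∎

## References

[1] M. BALCERZAK and S. GŁĄB: A lower density operator for the Borel algebra, Results Math., 75 (2020).

[2] T. CARLSON, R. FRANKIEWICZ and P. ZBIERSKI: Borel liftings of the measure algebra and the failure of the continuum hypothesis, Proc. Amer. Math. Soc., 120 (1994) 1247–1250.

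[3] D. H. FREMLIN: Measure Theory, Vols. 2 and 3, Torres Fremlin, (2001, 2002).

[4] S. FUCHINO, S. KOPPELBERG and S. SHELAH: Partial orderings with the weak Freese–Nation property, Ann. Pure Appl. Logic, 80 (1996) 35–54.

[5] S. GESCHKE: On tightly κ-filtered Boolean algebras, Algebra Universalis, 47 (2002) 69–93.

[6] S. GRAF and H. VON WEIZSÄCKER: On the existence of lower densities in noncomplete measure spaces, in Measure Theory (Oberwolfach 1975), Lecture Notes in Math. 541, Springer, (1976).

[7] T. JECH: Set Theory, third edition, Springer, (2003).

[8] N. KOMURO: On the integrand representation of convex operators, J. Hokkaido Univ. Education (Sect. II A), 46, No. 2 (1996).

[9] N. KOMURO: Facial structure of convex sets and some applications, RIMS Kôkyûroku, 1136 (2000).

[10] S. KOSHI, H. C. LAI and N. KOMURO: Convex programming on spaces of measurable functions, Hokkaido Math. J., 14 (1985) 75–84.

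[11] K. KURATOWSKI: Sur une caractérisation des alephs, Fund. Math., 38 (1951) 14–17.

[12] J. VON NEUMANN and M. H. STONE: The determination of representative elements in the residual classes of a Boolean algebra, Fund. Math., 25 (1935) 353–378.

[13] R. T. ROCKAFELLAR: Convex Analysis, Princeton Univ. Press, (1970).

[14] J. H. SCHMERL: Avoidable algebraic subsets of Euclidean space, Trans. Amer. Math. Soc., 352 (2000) 2479–2489.

[15] A. TARSKI: A Decision Method for Elementary Algebra and Geometry, second edition, Univ. of California Press, (1951).
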